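# NECESSARY AND SUFFICIENT CONDITIONS FOR APPROXIMATING A SET OF WEAKLY DEPENDENT OBSERVATIONS BY A SET OF INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

> We determine when the set of observations $\{X_1,\ldots,X_n\}$ from a stationary time series can be paired with an i.i.d. sample from the marginal distribution so that the two sets differ in $o(n)$ elements. The state space and the law of the series may depend on $n$. Under absolute regularity, uniform in $n$ but without any rate, this is possible if and only if, for every fixed set of $k\ge2$ time points, the joint density relative to the product of the marginals is $o_P(n^{k-1})$ at the data. Finite-sample upper and lower bounds describe the largest attainable overlap of the two sets and give its limit for every fixed absolutely regular process. For Markov chains that mix in $o(n)$ steps, the Poisson embedding of Neumann attains $o(n)$ whenever any pairing does. In general a different pairing is needed. We derive sharp thresholds for rounded lag vectors of an absolutely regular series with densities, and for Gaussian autoregressions of dimension of order $\log n$. For an ergodic Gaussian sequence whose spectral density is positive almost everywhere on the support of the spectral measure, the limiting overlap is the fraction of frequencies in that support.

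## 1. Introduction

Most nonparametric procedures are designed for i.i.d. observations and ignore the order in which the data arrive. They are nevertheless applied to time series, and often with good reason. Under mixing and boundedness conditions on joint densities, a kernel estimator has the same asymptotic variance as under independence [18]. This effect is known as whitening by windowing [12].

Neumann [16] traced the effect to a property of the sample itself. He paired the time series $X_1,\ldots,X_n$ with an i.i.d. sample $Y_1,\ldots,Y_n$ so that the symmetric difference
$$\Delta_n=\{X_1,\ldots,X_n\}\,\Delta\,\{Y_1,\ldots,Y_n\}$$
has, with high probability, only $O(n^{1/2}\log n)$ elements in a fixed hyperrectangle. He assumed exponential $\beta$-mixing and bounded, Lipschitz conditional densities with exponentially fading memory. The same embedding in a Poisson process is now widely used as the method of soft local times [17]. With a refinement of it, [7] showed that the two sets can coincide exactly, with probability bounded away from zero, for Markov chains on suitable compact spaces whose transition density is Hölder continuous and uniformly close to the stationary one. Related bounds for shuffled independent, nonidentically distributed observations are given in [11].

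These results give sufficient conditions. They do not tell us when a dependent sample is nearly an independent sample in another order, or how much of it can be so regarded otherwise. The question is particularly pressing when the dimension or the precision of the data grows with $n$, since the relevant densities are then far from bounded.

In the present paper we answer it for absolutely regular processes. Let $\mu$ be the marginal distribution, and let $L_T$ be the density of $X_T=(X_i)_{i\in T}$ relative to the product of the marginals. If the $\beta$-mixing coefficients tend to zero uniformly in $n$, then a pairing with $E\#\Delta_n=o(n)$ exists if and only if
$$L_T(X_T)=o_P\big(n^{|T|-1}\big)\qquad\text{for every finite }T\subset\mathbb Z\text{ with }|T|\ge2. \tag{1.1}$$
Since $\log L_T(X_T)$ measures the information shared by the observations in $T$, this says that forgetting the time order conceals up to $\log n$ units of information for each member of a group beyond the first.

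When (1.1) fails, we bound the best possible overlap from both sides by the size of the largest part of the sample that obeys such a restriction. The bounds hold for every stationary process and every $n$, with explicit error terms. For a fixed absolutely regular process they meet in the limit.

The Poisson embedding cannot reach the threshold (1.1); see Section 4.1. We use a different pairing, in which blocks of the time series are hidden, one after another, among the observations that have already been made independent. Necessity is proved by counting tuples of observations at which $L_T$ is large.

Several ideas used below have precedents. The exponent $|T|-1$ is familiar from thresholds for covering almost all vertices of a random graph by disjoint copies of a given graph [1], [19]. An information threshold at $\log n$ occurs in the alignment of two shuffled databases [6]. Concealing a few points by shuffling them into an i.i.d. sample is a device of sample amplification [3]. The truncation in the proof of Theorem 2.3 is the usual argument for channel resolvability [10].

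## 2. The approximation and its limits

### 2.1. The model and the mixing assumptions

For each $n$, let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in a standard Borel space $\mathcal X$, with marginal distribution $\mu$. The space and the law may depend on $n$. If they do not, we speak of a *fixed* process. Let $Y_1,\ldots,Y_n$ be i.i.d. with distribution $\mu$. Sets of observations are counted with multiplicities. We study the *overlap*
$$\theta_n=\sup\frac1n E\,\#\big(\{X_1,\ldots,X_n\}\cap\{Y_1,\ldots,Y_n\}\big)=1-\inf\frac{E\#\Delta_n}{2n},$$
where the supremum and infimum run over all pairings (couplings) of the two samples.

Let $\beta_n(k)\in[0,1]$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

**Assumption 1.** $\lim_{k\to\infty}\limsup_{n\to\infty}\beta_n(k)=0$.

**Assumption 2.** $\beta_n(g_n)\to0$ for some integers $g_n=o(n)$.

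For a fixed process, both are just absolute regularity. In general Assumption 1 implies Assumption 2.

For a finite nonempty $T\subset\mathbb Z$, let $P_T$ be the law of $X_T$ and $\mu^T$ the product of its marginals. Let $L_T$ be the density of the absolutely continuous part of $P_T$ with respect to $\mu^T$, redefined as $+\infty$ on a $\mu^T$-null set carrying the singular part. We use the same version for all translates of $T$, and $L_T\equiv1$ if $|T|=1$. For $0<c<\infty$ and measurable $A$,
$$c\,\mu^T(A\cap\{L_T>c\})\le P_T(A),\qquad P_T(A\cap\{L_T\le c\})\le c\,\mu^T(A). \tag{2.1}$$

**Definition 2.1.** Let $t\ge1$. A finite set $I\subset\mathbb Z$ is *$t$-regular*, for a given realization of the process, if
$$L_T(X_T)\le t^{|T|-1}\qquad\text{for all nonempty }T\subseteq I.$$
We put
$$\kappa_n(q,t)=\frac1q\,E\max\big\{|I|:\ I\subseteq\{1,\ldots,q\}\text{ is }t\text{-regular}\big\}.$$

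### 2.2. Two pairings

The first pairing concerns independent blocks with dependence inside each block. Suppose that $j-1$ blocks have been replaced by i.i.d. points. If the $j$th block is shuffled into these points, the resulting vector is very close to an i.i.d. vector. It can therefore be made exactly i.i.d. at a small cost, and the pool available for the next block grows.

**Lemma 2.1.** *Let $u\ge1$ and let $Z=(Z_1,\ldots,Z_q)$ satisfy $\mathscr L(Z_T)\le u^{|T|-1}\mu^T$ for all nonempty $T\subseteq\{1,\ldots,q\}$. The $Nq$ coordinates of $N$ independent copies of $Z$ can be paired with an i.i.d. sample of size $Nq$ from $\mu$ so that the expected number of unmatched coordinates is at most $2q(uNq)^{1/2}$.*

The second pairing is the embedding of [16]. We record what it gives without smoothness or mixing. Throughout, $\xi_1,\xi_2,\ldots$ are i.i.d. standard exponential variables, independent of the time series.

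**Lemma 2.2.** *Let $i_1,\ldots,i_k$ be distinct elements of $\{1,\ldots,n\}$. Let $\mathscr G_0$ be trivial or equal to $\sigma(X_i,i\le0)$, and let $\mathscr G_j=\mathscr G_0\vee\sigma(X_{i_1},\ldots,X_{i_j})$. Suppose $p_j\ge0$ is a $\mathscr G_{j-1}$-measurable random function with $p_j\mu\le\mathscr L(X_{i_j}\mid\mathscr G_{j-1})$. Then the Poisson embedding gives*
$$\theta_n\ge E\int\min\Big\{1,\frac1n\sum_{j=1}^k\xi_jp_j(v)\Big\}\,\mu(dv)-n^{-1/2}. \tag{2.2}$$

### 2.3. Main results

Our basic inequalities need nothing beyond stationarity.

**Theorem 2.1.** *For all integers $p\ge1$ and $1\le q\le n$ and all reals $s,t\ge1$,*
$$\theta_n\ge\kappa_n(q,s)-4\Big(\frac{q^2s}{n}\Big)^{1/4}-\beta_n(p)-\frac pq-\frac qn, \tag{2.3}$$
$$\theta_n\le\kappa_n(q,t)+\frac{2qn}{t}+\frac qn. \tag{2.4}$$

Suppose, for example, that $\beta_n(p_n)\to0$ for some $p_n=n^{o(1)}$, and choose $q_n=n^{o(1)}$ with $p_n/q_n\to0$. Then, for every $\delta\in(0,1)$,
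$$\kappa_n(q_n,n^{1-\delta})-o(1)\le\theta_n\le\kappa_n(q_n,n^{1+\delta})+o(1).$$

For a fixed process the bounds meet. Write $\kappa(q,\infty)=\lim_{t\to\infty}\kappa(q,t)$. This is the expected relative size of the largest $I\subseteq\{1,\ldots,q\}$ with $L_T(X_T)<\infty$ for all nonempty $T\subseteq I$.

**Corollary 2.1.** *For every fixed absolutely regular process,*
$$\lim_{n\to\infty}\theta_n=\lim_{q\to\infty}\kappa(q,\infty)=\inf_q\kappa(q,\infty).$$
*The limit is $1$ if and only if $P_T\ll\mu^T$ for all finite $T$.*

When the law depends on $n$, Theorem 2.1 does not decide the case in which $L_T(X_T)$ has exactly the order $n^{|T|-1}$. An additional argument shows that a positive fraction of the sample is already lost there.

**Theorem 2.2.** *Under Assumption 1, $\theta_n\to1$ if and only if (1.1) holds. The necessity of (1.1) requires only Assumption 2.*

For Markov chains we can do without Assumption 1. Let $\|\cdot\|$ be the total mass of the variation of a signed measure.

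**Theorem 2.3.** *Let $(X_i)$ be a Markov chain with transition kernel $Q$ that satisfies Assumption 2. Then $\theta_n\to1$ if and only if*
$$E\Big\|\frac1n\sum_{i=1}^n\xi_iQ(X_i,\cdot)-\mu\Big\|\to0, \tag{2.5}$$
*and in that case the Poisson embedding achieves $E\#\Delta_n=o(n)$. Suppose, moreover, that for a constant $C$ independent of $n$,*
$$\operatorname{var}\Big(\sum_{i=1}^ng(X_i)\Big)\le Cn\int g^2\,d\mu\qquad\text{for all }g\in L_2(\mu). \tag{2.6}$$
*Then $\theta_n\to1$ if and only if $L_{\{0,1\}}(X_0,X_1)=o_P(n)$.*

Finally, if the conditional law given the whole past has a density, no mixing is needed for $o(n)$. If that density is bounded, summable mixing coefficients give the order $n^{1/2}$.

**Proposition 2.1.** *Suppose $\mathscr L(X_i\mid X_j,j<i)$ almost surely has a density $p_i$ with respect to $\mu$.*

(i) *If the process is fixed and ergodic, then $\theta_n\to1$.*

(ii) *If $p_i\le u$, then*
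$$1-\theta_n\le\Big\{\frac{2u}{n}\Big(1+\sum_{k=1}^n\beta_n(k)\Big)\Big\}^{1/2}+n^{-1/2}.$$

## 3. Application to lag vectors, autoregressions and Gaussian sequences

The number $1-\theta_n$ is the smallest mean fraction of adversarial contamination that turns an i.i.d. sample into the unordered time series. Suppose a symmetric procedure fails with probability at most $\eta$ when up to $\varepsilon n$ of $n$ i.i.d. observations are replaced arbitrarily. By Markov's inequality, it fails for the time series with probability at most $\eta+(1-\theta_n)/\varepsilon$. We now evaluate $\theta_n$ in three standard models.

### 3.1. Lag vectors

Joint densities of a scalar series are estimated from overlapping lag vectors. These have singular conditional distributions, so the assumptions of [16] exclude them.

**Theorem 3.1.** *Let $(W_i)$ be a fixed, real-valued, absolutely regular stationary sequence whose finite-dimensional distributions have Lebesgue densities. Let $d\ge2$, and let $X_i$ be the vector $(W_i,\ldots,W_{i+d-1})$ rounded to the grid $\delta_n\mathbb Z^d$, where $\delta_n\to0$. Then $\theta_n\to1$ if and only if $n\delta_n^{d-1}\to\infty$.*

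The critical precision $n^{-1/(d-1)}$ is much finer than the distance $n^{-1/d}$ between neighboring observations. Choose $\delta_n$ between these orders. Then all but $o_P(n)$ of the unrounded lag vectors are matched, within distance $o(n^{-1/d})$, to i.i.d. vectors with the same density $f$.

For kernel estimators $\hat f_h$ and $\tilde f_h$ from the two samples, with any integrable kernel, continuity of translation in $L_1$ gives
$$\sup_{h\ge cn^{-1/d}}\int|\hat f_h-\tilde f_h|=o_P(1)\qquad\text{for every }c>0.$$
This includes bandwidths at which the estimators are no longer consistent.

Likewise, if the $W_i$ are bounded, the length of the shortest tour through the lag vectors, divided by $n^{(d-1)/d}$, converges in probability to the i.i.d. limit $c_d\int f^{(d-1)/d}$ of [4]. Indeed, the small displacements change the length by $O(n\delta_n)$, and exchanging $k\ge1$ points changes it by $O(k^{(d-1)/d})$. For general ergodic sequences this limit theorem is false [2].

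### 3.2. Autoregressions of growing dimension

Let $0<a<1$ and consider the stationary solution of
$$X_i=aX_{i-1}+(1-a^2)^{1/2}\varepsilon_i,$$
with i.i.d. standard normal vectors $\varepsilon_i$ in $\mathbb R^d$. Put $I_k=-\frac12\log(1-a^{2k})$.

**Theorem 3.2.** *Suppose $d=d_n\to\infty$ and $d=O(\log n)$. Then $\theta_n\to1$ if and only if $(\log n-dI_1)/\sqrt d\to\infty$. If $d/\log n\to\gamma$ and $\gamma I_m<1<\gamma I_{m-1}$ for an integer $m\ge2$, then $\theta_n\to1/m$.*

For $a=0.8$, the coefficient used in the illustrations of [16], the critical dimension is about $1.96\log n$.

### 3.3. Gaussian sequences without mixing

Let $(X_i)$ be a fixed, real-valued stationary Gaussian sequence with mean zero and variance one. Let $\sigma$ be its spectral measure on the circle and $\sigma'$ the density of the absolutely continuous part. We write $|A|$ for the Lebesgue measure of a set of frequencies.

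**Theorem 3.3.** *If $\sigma$ has no atoms, that is, if the sequence is ergodic, then*
$$\frac{|\{\sigma'>0\}|}{2\pi}\le\liminf_{n\to\infty}\theta_n\le\limsup_{n\to\infty}\theta_n\le\frac{|\operatorname{supp}\sigma|}{2\pi}.$$

Thus $\theta_n\to1$ for every ergodic Gaussian sequence with $\sigma'>0$ almost everywhere, even if it has long memory or is determined by its past. If $\sigma'>0$ almost everywhere on $\operatorname{supp}\sigma$, the limiting overlap is the Nyquist–Landau sampling rate [14].

## 4. Discussion

### 4.1. Is the Poisson embedding always enough?

Let $U_i,U_i'$ be uniform on $[0,1)$ and $\varepsilon_i$ uniform on $[0,n^{-a}]$, all independent. Suppose $1<a<2$ and $1/(a-1)$ is not an integer. Put
$$X_i=\big(U_i,\ U_i',\ U_{i-1}+U'_{i-2}+\varepsilon_i\bmod1\big).$$
This sequence is 2-dependent and pairwise independent. We have $L_T(X_T)=n^{aw(T)}$, where $w(T)$ counts the triples of consecutive integers in $T$.

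Let $r=2+\lfloor1/(a-1)\rfloor\ge3$. For small $\delta>0$,
$$a(j-2)_+\le(1-\delta)(j-1)\quad(1\le j\le r),\qquad a(r-1)>(1+\delta)r.$$
Summing over runs of consecutive integers, we see that a set is $n^{1\pm\delta}$-regular exactly when it has no run longer than $r$. Theorem 2.1 gives $\theta_n\to r/(r+1)$.

In the Poisson embedding, whatever the order, the last one generated of three consecutive observations has a conditional density supported on a set of $\mu$-measure at most $n^{-a}$. These supports have total measure $o(1)$, so the right side of (2.2) is at most $2/3+o(1)$. Letting $a\downarrow1$ also shows that no finite collection of sets $T$ suffices in (1.1).

### 4.2. Can absolute regularity be replaced by strong mixing?

It cannot, at any rate. Let $r_j\in(0,1/4]$ decrease to zero arbitrarily fast. Let $X_i=(X_i^1,X_i^2,\ldots)$, where $X^j$ consists of $d_j=\lceil j^8/r_j^2\rceil$ stationary centered Gaussian sequences. Each has variance one, covariance $r_j$ at lag $j$ and no other correlations. All these sequences are independent.

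On a finite $T$ only finitely many components are dependent, and they are nondegenerate. Hence $P_T\ll\mu^T$. A linear form with coefficient vector $c$ has variance at least $|c|^2/2$. Two forms separated by $k$ time steps have covariance at most $r_k|c||c'|$. For Gaussian families the maximal correlation equals its supremum over linear forms [13], so the strong mixing coefficients are at most $2r_k$.

Put $B_j=\{(x,y):\langle x^j,y^j\rangle>r_jd_j/2\}$. By Chebyshev's inequality,
$$P\big((Y_1,Y_2)\in B_j\big)\le4j^{-8},\qquad P\big((X_0,X_j)\notin B_j\big)\le8j^{-8}.$$
With probability tending to one, for all $j\ge n^{1/2}$ every pair $(X_i,X_{i+j})$ in the sample lies in $B_j$ and no pair of distinct $Y$'s does. The matched indices then lie in an interval of length $n^{1/2}$, so $\theta_n\to0$.

### 4.3. The role of Assumption 2

Let $X_0$ be uniform on a circle of length one, and let the increments $X_i-X_{i-1}$ be independent exponential variables with mean $1/n$. The points of the first turn form a Poisson process, so $\theta_n=1-O(n^{-1/2})$. Yet $L_{\{0,1\}}(X_0,X_1)/n$ does not tend to zero in probability. Assumption 2 therefore cannot be omitted from the necessity statement in Theorem 2.2.

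### 4.4. What is not covered

Our results concern the total size of $\Delta_n$. They do not replace the local bounds that [16] uses for confidence bands. When $L_T(X_T)$ has exactly the order $n^{|T|-1}$, we show that $\theta_n\not\to1$ but do not find its limit. We also leave open the Gaussian case in which the two bounds of Theorem 3.3 differ.

## 5. Proofs

Pairings with a common marginal can be glued together, since all spaces are standard Borel. We do this without further comment. We use three known facts.

- *Berbee's lemma* [5]. Suppose that, for every $j$, the coefficient of absolute regularity between $(B_1,\ldots,B_{j-1})$ and $B_j$ is at most $\beta$. Then there are independent $B_j^*$, distributed as $B_j$, with $P(B_j^*\ne B_j)\le\beta$.
- *Marton's inequality* [15]. A vector with density $\psi$ relative to $\mu^m$ can be paired with a vector of law $\mu^m$ so that the expected number of differing coordinates is at most $(\frac m2\int\psi\log\psi\,d\mu^m)^{1/2}$.
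- *Gebelein's inequality* [8]. If $G,G'$ are jointly Gaussian standard normal vectors with cross-covariance $r$ times the identity, then $|\operatorname{cov}(g(G),g(G'))|\le|r|\operatorname{var}g(G)$.

**Proof of Lemma 2.1.** The hypothesis for singletons says that each $Z_i$ has law $\mu$. Let $\psi$ be the density of $Z$ relative to $\mu^q$, and let $m=jq$. Place $Z$ at the positions given by a uniform random injection $\iota:\{1,\ldots,q\}\to\{1,\ldots,m\}$. Fill the other positions with independent draws from $\mu$. The resulting vector has density $\bar\psi(y)=E_\iota\psi(y_\iota)$. With an independent copy $\iota'$,
$$\int\bar\psi^2\,d\mu^m=E_{\iota,\iota'}\int\psi(y_\iota)\psi(y_{\iota'})\,\mu^m(dy).$$

Suppose the two ranges share $k$ positions. Integrating out the others leaves the product of two $k$-dimensional marginal densities of $Z$. Its integral equals $1$ if $k\le1$ and is at most $u^{k-1}$ otherwise. The probability of $k$ shared positions is at most $\binom qk(q/m)^k\le(q^2/m)^k/k!$. Hence, if $uq^2\le m$,
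$$\int\bar\psi\log\bar\psi\,d\mu^m\le\int\bar\psi^2\,d\mu^m-1\le\sum_{k\ge2}\frac{u^{k-1}}{k!}\Big(\frac{q^2}{m}\Big)^k\le\frac{uq^4}{m^2}.$$

By Marton's inequality, one copy of $Z$ together with $(j-1)q$ independent i.i.d. points can be turned into $jq$ i.i.d. points by changing at most $q(uq/j)^{1/2}$ points on average. If $uq^2>m$, this bound exceeds $q$ and holds trivially.

Apply this for $j=1,\ldots,N$. At step $j$, the copies numbered above $j$ are left untouched and remain independent of the others. The total expected number of changes is at most
$$\sum_{j=1}^Nq(uq/j)^{1/2}\le2q(uNq)^{1/2}.\qquad\square$$

**Proof of Lemma 2.2.** Adjoin to $\mathcal X$ a point $*$ of mass one and put $p_j(*)=1-\int p_j\,d\mu$. Take a Poisson process on $(0,\infty)\times(\mathcal X\cup\{*\})$ with intensity $dx\otimes(\mu+\delta_*)$, independent of $\mathscr G_0$. Call the first coordinate the height.

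Start with $\tau_0\equiv0$ and let $\tau_j=\tau_{j-1}+\xi_jp_j$. Here $\xi_j$ is the smallest number for which the graph of $\tau_j$ reaches an unused point $(U_j,V_j)$. Given the preceding steps, $\xi_j$ and $V_j$ are independent, $\xi_j$ is standard exponential and $V_j$ has density $p_j$; see [16], Section 2.2, or [17], Section 4.

Set $X_{i_j}=V_j$ if $V_j\ne*$. Otherwise draw $X_{i_j}$ from the normalized remainder of its conditional law. At the end, draw the other $X_i$ from their conditional law. The time series then has the correct distribution and is independent of $(\xi_j)$.

Given the preceding steps, the probability that $V_j\in\mathcal X$ and $U_j\le n$ is
$$\int_{\mathcal X}\int_0^\infty 1\{\tau_{j-1}(v)+xp_j(v)\le n\}\,e^{-x}p_j(v)\,dx\,\mu(dv).$$
Since $e^{-x}=P(\xi_j>x)$, this is the conditional expectation of $\int(\tau_j\wedge n-\tau_{j-1}\wedge n)\,d\mu$. So the expected number of used points over $\mathcal X$ with height at most $n$ is $E\int\tau_k\wedge n\,d\mu$.

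Let $Y_1,\ldots,Y_n$ be the positions of the $n$ lowest points over $\mathcal X$. They are i.i.d. with law $\mu$. They include all but $(\nu-n)_+$ of the points over $\mathcal X$ with height at most $n$, where $\nu$ is Poisson with mean $n$. As $E(\nu-n)_+\le n^{1/2}$, (2.2) follows. $\square$

**Proof of Theorem 2.1.** (i) *The lower bound.* Put $\varepsilon=2(q^2s/n)^{1/4}$ and $N=\lfloor n/(p+q)\rfloor$. We may assume $\varepsilon<1$ and $N\ge1$, since (2.3) is trivial otherwise. Choose $N$ blocks of length $q$ in $\{1,\ldots,n\}$, separated by gaps of length $p$. By Berbee's lemma they can be replaced by independent copies of $(X_1,\ldots,X_q)$, with at most $Nq\beta_n(p)$ changes on average.

We modify each copy independently. Select a largest $s$-regular subset of $\{1,\ldots,q\}$ by a fixed rule. Delete each of its elements independently with probability $\varepsilon$, and call the result $I$. Since $P(i\notin I)\ge\varepsilon$,
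$$\nu_i:=\mathscr L(X_i\mid i\notin I)\le\mu/\varepsilon.$$
Put $Z_i=X_i$ for $i\in I$. For $i\notin I$, let $Z_i$ be an independent draw from $\nu_i$. Each $Z_i$ then has law exactly $\mu$.

Let $|T|\ge2$. If $I\cap T=S\ne\emptyset$, then $L_S(X_S)\le s^{|S|-1}$. Decomposing according to $I\cap T$ and using (2.1), we obtain
$$\mathscr L(Z_T)\le\sum_{S\subseteq T}s^{(|S|-1)_+}\varepsilon^{-|T\setminus S|}\mu^T\le(2/\varepsilon)^{|T|}s^{|T|-1}\mu^T\le(4s/\varepsilon^2)^{|T|-1}\mu^T.$$
Lemma 2.1 applies with $u=4s/\varepsilon^2$. Complete the resulting i.i.d. sample by $n-Nq$ independent points. Then
$$n\theta_n\ge Nq\big(\kappa_n(q,s)-\varepsilon-\beta_n(p)\big)-\frac{4q}{\varepsilon}(sn)^{1/2}.$$
The last term equals $\varepsilon n$, and $1\ge Nq/n\ge1-p/q-q/n$. This gives (2.3).

(ii) *The upper bound.* We may assume $t\ge qn$. For a given pairing, choose a largest set $J\subseteq\{1,\ldots,n\}$ that admits an injection $\pi$ with $X_i=Y_{\pi(i)}$ for $i\in J$. Call $T\subseteq J$ *bad* if $\max T-\min T<q$ and $L_T(X_T)>t^{|T|-1}$.

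A bad set of size $k$ determines a shape $T-\min T$ and an ordered $k$-tuple of distinct $Y$-indices. Different bad sets give different tuples. There are $\binom{q-1}{k-1}$ shapes. By (2.1), $\mu^T(L_T>t^{k-1})\le t^{1-k}$. The expected number of bad sets is therefore at most
$$\sum_{k=2}^q\binom{q-1}{k-1}n^kt^{1-k}\le n\big(e^{qn/t}-1\big)\le\frac{2qn^2}{t}.$$

Remove from $J$ one element of every bad set. What remains meets each of $\lfloor n/q\rfloor$ consecutive blocks of length $q$ in a $t$-regular set. Thus $E|J|\le n\kappa_n(q,t)+q+2qn^2/t$. $\square$

**Proof of Corollary 2.1.** Letting $t\to\infty$ in (2.4) gives $\limsup_n\theta_n\le\inf_q\kappa(q,\infty)$. In (2.3), let $n$, $s$, $q$ and $p$ tend to infinity in this order. We get $\liminf_n\theta_n\ge\limsup_q\kappa(q,\infty)$. The infimum equals $1$ exactly when $L_T(X_T)<\infty$ almost surely for all $T$. $\square$

**Proof of Theorem 2.2.** Under (1.1), $\kappa_n(q,\eta n)\to1$ for all fixed $q$ and $\eta>0$. Take $s=\eta n$ in (2.3) and let $n\to\infty$, $\eta\to0$, $q\to\infty$ and $p\to\infty$ in this order. Under Assumption 1 this gives $\theta_n\to1$.

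Now suppose Assumption 2 holds and $\theta_n\to1$, but (1.1) fails. Let $S$ be a set of smallest size $k\ge2$ for which it fails. Along a subsequence, to which we restrict ourselves,
$$P\big(L_S(X_S)>cn^{k-1}\big)\ge2c$$
for some $c\in(0,1/2]$. We shall construct a set $B$ that contains too many $k$-tuples of the time series.

(i) *The set $B$.* Let
$$B=\big\{x\in\mathcal X^S:\ L_S(x)>cn^{k-1},\ \ L_T(x_T)\le n^{|T|-1}\text{ for all }\emptyset\ne T\subsetneq S\big\}.$$
By the minimality of $k$, $P_S(B)\ge c$ for large $n$.

Let $b_T(x_T)$ be the $\mu^{S\setminus T}$-measure of the section of $B$ at $x_T$, with $b_S=1_B$. For $\emptyset\ne T\subsetneq S$ and measurable $A\subseteq\mathcal X^T$, (2.1) gives
$$cn^{k-1}\int_Ab_T\,d\mu^T\le P_S(B\cap\{x_T\in A\})\le n^{|T|-1}\mu^T(A).$$
Hence, for all nonempty $T\subseteq S$,
$$b_T\le c^{-1}n^{|T|-k}\quad\mu^T\text{-a.e.},\qquad\mu^S(B)\le c^{-1}n^{1-k}. \tag{5.1}$$

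A *$B$-tuple* of a sample is an ordered $k$-tuple of distinct indices whose values form an element of $B$. Fix an integer $K\ge k$. In an i.i.d. sample of size $Kn$, let $e(j)$ be the number of $B$-tuples containing the index $j$. We claim that
$$E\sum_je(j)^2=O(n). \tag{5.2}$$

The sum is at most $k$ times the number of ordered pairs of intersecting $B$-tuples. By (5.1), the expected number of choices for the first tuple is $O(n)$. There are boundedly many ways to choose the nonempty set $T$ of shared positions in the second tuple and the indices filling them. There are at most $(Kn)^{k-|T|}$ choices for its other indices. Given the values of the first tuple, each choice yields a $B$-tuple with probability at most $c^{-1}n^{|T|-k}$. This proves (5.2).

(ii) *Independent segments.* Fix pairings $(X,Y)$ whose matched set $J$, with injection $\pi$, satisfies $E|J|=n-o(n)$. Let $\ell=\lfloor n/K\rfloor-g_n$ and
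$$G_r=(r-1)\lfloor n/K\rfloor+\{1,\ldots,\ell\},\qquad r=1,\ldots,K.$$
Independently for each $r$, take a copy $(X^*_{G_r},Y^r,J_r,\pi_r)$ of $(X_{G_r},Y,J\cap G_r,\pi|_{J\cap G_r})$.

Let $G=\bigcup_rG_r$. The laws of $X_G^*$ and $X_G$ are within total variation distance $K\beta_n(g_n)$. We may therefore place all these variables on one space with $(X,Y)$ so that $P(X_G^*\ne X_G)\to0$. The set
$$R=\{i\in G:\ X_i^*\ne X_i\text{ or }i\notin J\}$$
then satisfies $E|R|=o(n)$.

(iii) *Tuples across segments.* Let $\mathcal T_1$ consist of the $B$-tuples of $X^*$ whose indices lie in $k$ different sets $J_r$. The measure $\lambda_r=E\sum_{i\in J_r}\delta_{X_i^*}$ satisfies $\lambda_r\le\ell\mu$, and $\ell\mu-\lambda_r$ has mass $o(n)$. By independence,
$$E|\mathcal T_1|=\sum_{r_1,\ldots,r_k\text{ distinct}}(\lambda_{r_1}\otimes\cdots\otimes\lambda_{r_k})(B).$$
By (5.1) for singletons, replacing one factor by $\ell\mu$ changes a summand by at most $\ell^{k-1}c^{-1}n^{1-k}\,o(n)=o(n)$. Hence
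$$E|\mathcal T_1|=K(K-1)\cdots(K-k+1)\,\ell^k\mu^S(B)-o(n).$$

The maps $\pi_r$ embed $\mathcal T_1$ in the $B$-tuples of the pooled sample $(Y^1,\ldots,Y^K)$, which is i.i.d. By (5.2) and the Cauchy–Schwarz inequality, the expected number of members of $\mathcal T_1$ meeting $R$ is $O((nE|R|)^{1/2})=o(n)$.

(iv) *Tuples within segments.* Let $\mathcal T_2$ consist of the translates $S+i$ that lie in a single $G_r$ and satisfy $X^*_{S+i}\in B$. Then $E|\mathcal T_2|\ge cn-o(n)$. At most $k|R|$ of its members meet $R$. Since $k\ge2$, it is disjoint from $\mathcal T_1$.

The map $\pi$ sends the members of $\mathcal T_1\cup\mathcal T_2$ that avoid $R$ to distinct $B$-tuples of $Y$. The expected number of $B$-tuples of $Y$ is at most $n^k\mu^S(B)$. Therefore
$$cn-o(n)\le\big\{n^k-K(K-1)\cdots(K-k+1)\,\ell^k\big\}\mu^S(B).$$
Using (5.1) and $\ell/n\to1/K$, we obtain
$$c^2\le1-\prod_{j=0}^{k-1}(1-j/K).$$
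This is false for large $K$. $\square$

**Proof of Theorem 2.3.** For a sample $Z=(Z_1,\ldots,Z_n)$ with marginals $\mu$, let $H_n(Z)$ be the left side of (2.5) with $Z_i$ in place of $X_i$. Write $L=L_{\{0,1\}}$. For $\mu$-almost every $x$, $L(x,\cdot)$ is a density of the absolutely continuous part of $Q(x,\cdot)$. Lemma 2.2 with $p_i=L(X_{i-1},\cdot)$ gives
$$\theta_n\ge1-H_n(X)-n^{-1/2}, \tag{5.3}$$
and this bound is achieved by the Poisson embedding.

Suppose $Z$ satisfies (2.6). Let $L^u=L\,1\{L\le u\}$, and split $Q(x,\cdot)$ into $L^u(x,\cdot)\mu$ and a nonnegative remainder. The remainder has mean mass $P(L(X_0,X_1)>u)$. For each $y$,
$$\operatorname{var}\Big(\sum_i\xi_iL^u(Z_i,y)\Big)\le(C+1)n\int L^u(x,y)^2\,\mu(dx).$$
Also $\iint(L^u)^2\,d\mu\,d\mu\le u$. Center both parts at their means, which add up to $\mu$. The Cauchy–Schwarz inequality then gives
$$H_n(Z)\le2P\big(L(X_0,X_1)>u\big)+\big\{(C+1)u/n\big\}^{1/2}. \tag{5.4}$$
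Taking $u=\eta n$ with $\eta$ small shows that $L(X_0,X_1)=o_P(n)$ implies $H_n(Z)\to0$.

If $\theta_n\to1$, then $L(X_0,X_1)=o_P(n)$ by Theorem 2.2. The i.i.d. sample satisfies (2.6), so $H_n(Y)\to0$. After averaging over $(\xi_i)$, the norm in (2.5) is a symmetric function of the sample. It changes by at most $2/n$ when one point is replaced. Hence $|H_n(X)-H_n(Y)|\le2(1-\theta_n)$, and (2.5) follows. The converse is (5.3).

Under (2.6), inequality (5.4) applies to $X$ itself. This proves the last assertion. $\square$

**Proof of Proposition 2.1.** Put $\tau=n^{-1}\sum_{i=1}^n\xi_ip_i$, with stationary versions of the $p_i$.

(i) The pair formed by the time series and an independent i.i.d. sequence is ergodic, and $Ep_i(v)=1$ for $\mu$-almost every $v$. So $\tau(v)\to1$ almost surely for such $v$. Apply (2.2) and dominated convergence.

(ii) We have $E\xi_i^2\int p_i^2\,d\mu\le2u$. For $i<j$,
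$$E\int p_ip_j\,d\mu=E\,p_i(X_j)\le1+u\beta_n(j-i+1),$$
because $p_i$ is determined by the observations before time $i$, takes values in $[0,u]$ and has integral one. Hence
$$E\int(\tau-1)^2\,d\mu\le\frac{2u}{n}\Big(1+\sum_{k=1}^n\beta_n(k)\Big).$$
The assertion follows from (2.2) and the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.1.** The rounded lag vectors satisfy Assumption 1. Let $T^+=T+\{0,\ldots,d-1\}$. The variable $L_T(X_T)$ is the probability of the grid cell containing $W_{T^+}$, divided by the product of the probabilities of the cells containing the $|T|$ lag vectors. By Lebesgue's differentiation theorem,
$$\delta_n^{\,d|T|-|T^+|}L_T(X_T)$$
converges almost surely to a positive finite limit.

Since $|T^+|\ge|T|+d-1$, the exponent is at most $(d-1)(|T|-1)$. Equality holds for $T=\{0,1\}$. Thus (1.1) is equivalent to $n\delta_n^{d-1}\to\infty$, and Theorem 2.2 applies. $\square$

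**Proof of Theorem 3.2.** The variable $\log L_{\{0,k\}}(X_0,X_k)$ is a sum of $d$ i.i.d. terms with mean $I_k$ and positive finite variance. The Markov property and Pinsker's inequality give $\beta_n(k)\le(dI_k/2)^{1/2}$, so Assumption 2 holds. Gebelein's inequality gives (2.6) with $C=(1+a)/(1-a)$. The first assertion follows from Theorem 2.3 and the central limit theorem.

Applying it to the chain $(X_{mi})$, with sample size $\lfloor n/m\rfloor$, gives $\liminf\theta_n\ge1/m$. For the upper bound, take $t=n^{1+\delta}$ with $1<1+\delta<\gamma I_{m-1}$, and fix $q$. With probability tending to one, no two elements of a $t$-regular subset of $\{1,\ldots,q\}$ are at distance less than $m$. By (2.4), $\limsup\theta_n\le\lceil q/m\rceil/q$. Let $q\to\infty$. $\square$

**Proof of Theorem 3.3.** (i) *The lower bound.* Fix $0<b<b'<|\{\sigma'>0\}|/(2\pi)$. The covariance matrix of $(X_1,\ldots,X_n)$ dominates the Toeplitz matrix with spectral density $\sigma'\wedge1$. By Szegő's theorem [9], the eigenvalue distribution of the latter converges weakly to the law of $2\pi(\sigma'(\lambda)\wedge1)$, with $\lambda$ uniform. So there is a $c>0$ such that, for large $n$, at least $b'n$ eigenvalues of the covariance matrix exceed $c$.

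Conditioning on at most $bn$ coordinates subtracts a matrix of rank at most $bn$. The conditional covariance matrix thus has at least $(b'-b)n$ eigenvalues above $c$. One of its diagonal entries is therefore at least $v=c(b'-b)$. We can consequently select nonrandom indices $i_1,\ldots,i_k$, with $k=\lfloor bn\rfloor$, so that each $X_{i_j}$ has conditional variance at least $v$ given the preceding ones.

Let $\varphi_j$ be the corresponding conditional Lebesgue density, and let $\psi_n=n^{-1}\sum_j\xi_j\varphi_j$. For bounded measurable $g$, the variables $\xi_j\int g\varphi_j-g(X_{i_j})$ are martingale differences with bounded variances. By Gebelein's inequality,
$$\operatorname{var}\Big(\frac1n\sum_jg(X_{i_j})\Big)\le\frac{2\|g\|_\infty^2}{n}\sum_{l=0}^{n-1}|\operatorname{cov}(X_0,X_l)|.$$
This tends to zero by Wiener's lemma, since $\sigma$ has no atoms. Hence $\int g\psi_n\to b\int g\varphi$ in probability, where $\varphi$ is the standard normal density.

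The function $\psi_n$ is Lipschitz with constant $(vn)^{-1}\sum_j\xi_j=O_P(1)$. Taking for $g$ the indicators of small intervals, we obtain $\psi_n(x)\to b\varphi(x)$ in probability for every $x$. By dominated convergence, $E\int\min(\varphi,\psi_n)\to b$. Lemma 2.2 gives $\liminf\theta_n\ge b$.

(ii) *The upper bound.* Fix $|\operatorname{supp}\sigma|/(2\pi)<b<b'<1$; if this is impossible, there is nothing to prove. Let $A$ be the open $\eta$-neighborhood of $\operatorname{supp}\sigma$. It is a symmetric finite union of arcs. Choose $\eta$ so small that $(1+2\eta)|A|<2\pi b$.

Let $w$ be a smooth function that equals $1$ on $[0,1]$ and vanishes outside $(-\eta,1+\eta)$. The sequence $w(j/n)X_j$ is supported on $N=(1+2\eta)n+O(1)$ consecutive integers. Its discrete Fourier coefficient at $\lambda_l=2\pi l/N$ has mean square
$$\int\Big|\sum_jw(j/n)e^{\mathrm ij(\lambda-\lambda_l)}\Big|^2\sigma(d\lambda).$$
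Repeated summation by parts shows that this is $O(n^{-M})$ for every $M$, uniformly in $\lambda_l\notin A$.

For large $n$, at most $bn$ of the $\lambda_l$ lie in $A$. Fourier inversion therefore gives a nonrandom subspace $V\subset\mathbb R^n$ of dimension at most $bn$ such that, for every $M$,
$$P\big(\operatorname{dist}((X_1,\ldots,X_n),V)\le n^{-M}\big)\to1.$$

Suppose this event occurs and at least $b'n$ observations are matched. Then there are a set $J$ with $|J|\ge b'n$ and an injection $\pi$ such that $(Y_{\pi(i)})_{i\in J}$ is within $n^{-M}$ of the projection of $V$ onto $\mathbb R^J$. That projection has codimension at least $(b'-b)n$.

For fixed $J$ and $\pi$, the vector $(Y_{\pi(i)})_{i\in J}$ is standard normal, so this has probability at most $n^{-M(b'-b)n}$. There are at most $(n+1)^n$ choices of $(J,\pi)$. With $M=2/(b'-b)$, the union bound tends to zero, whatever the pairing. Hence $\limsup\theta_n\le b'$. $\square$
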